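# A Linear-Size Semidefinite Relaxation That Is Exact for All Parity Instances of $k$-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Anjos gave a semidefinite programming relaxation of linear size for $k$-SAT, with $k$ fixed, and proved it exact for the Tseitin instances on connected graphs. We construct a relaxation with the same size guarantee that is exact for every system of parity statements on at most $k$ variables each. Size refers to the order of the matrix variable and the number of linear constraints. The constraints may be dense, and their coefficients have polynomial bit length. As in Anjos's relaxation, the signs of the literals enter only through one equation per clause. For a satisfiable parity instance, a model can be read from any feasible matrix, whatever its rank. The construction extends to linear congruences of bounded length with any fixed modulus.

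Keywords: *satisfiability, semidefinite programming, parity constraints, extended formulations*

## 1. Introduction

This paper studies which instances of satisfiability (SAT) can be decided by a small semidefinite programming (SDP) relaxation. An SDP feasibility problem asks for a positive semidefinite matrix whose entries satisfy given linear constraints. Such relaxations have been a standard tool for propositional problems since the work of Goemans and Williamson [14]. A relaxation is *exact* for a class of formulas if, within that class, it is infeasible precisely for the unsatisfiable ones.

One line of research concerns general hierarchies. The liftings of Lasserre [21] eventually become exact for every formula, and Anjos and Vieira [4] relate this fact to resolution. Systems of parity statements are a basic obstacle. Grigoriev [15] and Schoenebeck [24] showed that they can require a linear number of levels, and hence matrices of exponential order. Lower bounds on the size of arbitrary SDP relaxations are known for approximating the corresponding maximization problems [20, 22]. On the other hand, the parity systems that Tseitin associated with graphs have short semialgebraic proofs when intermediate inequalities may be reused [16].

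A second line of research fits the relaxation to the formula. It includes the relaxation of de Klerk, van Maaren and Warners [11], the partial liftings of Anjos [1, 2], and the sums of squares of van Maaren and van Norden [26]. The closest result to ours is that of Anjos [3], whose extended relaxation is exact for the Tseitin instances on all connected graphs. For a formula with $m$ clauses of bounded length, that relaxation has two properties which we take as requirements.

- *Linear size.* The order of the matrix variable and the number of linear constraints are both $O(m)$.
- *Sign independence.* Apart from one equation per clause, the relaxation is determined by the sets of variables occurring in the clauses, and is valid for all truth assignments.

The second requirement is what makes exactness meaningful. Without it, one could solve a parity system in advance and append the equation $0=1$ when appropriate. With it, a single convex set must handle all the right-hand sides of the system.

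A connected Tseitin instance has just one linear dependency among its statements, whereas a general parity system can have $\Omega(m)$ independent ones. Existing techniques then lead to superlinear size. Repeating the construction of [3] for each dependency costs $O(m^2)$. One can instead follow an exclusive-or circuit that evaluates all the dependencies, and the factorization of sparse inverses in [13] can be used to lower the cost to roughly $m^{3/2}$. Linear-size circuits are, to our knowledge, not available; see [12] for the closely related problem of encoding low-density parity-check codes. The best bound we can obtain from earlier methods is $O(m\log m)$. It comes from testing each dependency with the logarithmic-size formulations of polygons in [8, 9, 19]. Convex sets that separate prescribed vertices of the cube from the others are studied more generally in [18].

Our contribution has two parts. The first is a semidefinite system that computes powers of $N$ numbers simultaneously, given the sum of their squares. It uses $O(N)$ equations and a matrix of order $o(N)$, even when the exponents are as large as a small fixed power of $N$.

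The second is a sign-independent relaxation of linear size, built from this system, that is exact for **all** parity instances of bounded clause length (Theorem 2). For any fixed $\varepsilon>0$, it adds only $O(m^{3/4+\varepsilon})$ rows to the basic relaxation of [1]. For connected Tseitin instances, a version with $O(m^\varepsilon)$ additional rows and a constant number of additional constraints suffices, where [3] uses a linear number of each.

Several ingredients come from elsewhere. Testing an integer through its square is in the spirit of [9, 16], and repeated multiplication of angles is in the spirit of [8]. The use of spheres to exclude unwanted additive coincidences is due to Behrend [7]. Lines with directions in convex position were used to obtain unique paths by Hesse [17] and by Coppersmith and Elkin [10]. Packing many scalar products into a matrix product goes back to Strassen [25], with iterated products treated in [27]. Describing a computation by sums of Gram matrices resembles the SDP description of quantum query algorithms [6]. The new step is to arrange that every stage of the computation multiplies by *the same* matrix, so that all the stages share one set of equations.

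Section 2 reviews the relaxations of [1, 3], and Section 3 constructs the new one. Section 4 defines the parity instances and shows that the relaxation of [3] is not exact for them. Section 5 proves the main theorem and its consequences, and Section 6 discusses limitations and open questions.

Throughout, $\Phi$ is a formula in conjunctive normal form (CNF) with clauses $C_1,\dots,C_m$. Each clause has between $1$ and $k$ literals, on distinct variables, and $k$ is fixed. Each of the variables $x_1,\dots,x_n$ occurs, so $n\le km$. We represent TRUE by $1$ and FALSE by $-1$, and write $x_T=\prod_{i\in T}x_i$. The *scope* $S_j$ of $C_j$ is the set of indices of its variables. For $i\in S_j$, the sign $s_{j,i}$ is $-1$ if $x_i$ is negated in $C_j$, and $1$ otherwise. Let $\mathcal S$ be the family of distinct scopes, and let $M=|\mathcal S|\le m$. Symmetric difference is denoted by $\Delta$, and $[E]$ is $1$ or $0$ according as $E$ holds or fails.

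## 2. Earlier Partial Liftings for SAT

Let $\mathcal P$ consist of the nonempty subsets of the scopes. A truth assignment $x$ gives a rank-one matrix $Y(x)=(x_Tx_{T'})$ indexed by $\{\emptyset\}\cup\mathcal P$. The clause $C_j$ holds exactly when $\prod_{i\in S_j}(1-s_{j,i}x_i)=0$. Linearization gives the relaxation of [1], which asks for $Y\succeq0$ such that

$$
\sum_{T\subseteq S_j}(-1)^{|T|}\Big(\prod_{i\in T}s_{j,i}\Big)Y_{\emptyset,T}=0,\qquad j=1,\dots,m, \tag{1a}
$$

$$
Y_{T,T'}=Y_{\emptyset,T\Delta T'}\quad\text{whenever } T\cup T' \text{ lies in a scope}, \tag{1b}
$$

$$
Y_{T,T}=1\quad\text{for all }T. \tag{1c}
$$

We refer to this system as (1). It has order $O(m)$ and $O(m)$ constraints, and only the *clause equations* (1a) involve the signs. We often write $Y_{T,T'}=\langle\mathbf v_T,\mathbf v_{T'}\rangle$ for suitable vectors $\mathbf v_T$.

The extension in [3] pairs the scopes according to a permutation and replaces each pair by its symmetric difference. An unpaired set is carried over. This step is repeated, with a new permutation each time, until one set remains. Every set produced receives a row and column of $Y$, with diagonal entry $1$. For each pair $T_1,T_2$ that was combined into $T_3=T_1\Delta T_2$, one imposes

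$$
Y_{\emptyset,T_1}=Y_{T_2,T_3},\qquad Y_{\emptyset,T_2}=Y_{T_1,T_3},\qquad Y_{\emptyset,T_3}=Y_{T_1,T_2}. \tag{2}
$$

**Theorem 1.** *[3, Theorem 2] For every choice of permutations, the relaxation (1)–(2) is exact for the Tseitin instances on connected graphs.*

## 3. The New Semidefinite Relaxation

A dependency among parity statements requires a certain integer to be even. This integer and its square are both affine functions of $Y$. We shall test all these integers together, by applying to them a Chebyshev polynomial of large degree. The polynomial is a composition of a bounded number of polynomials of smaller degree, and each of these is evaluated by one semidefinite block.

### The power block

Fix integers $D\ge2$, $L\ge1$ and $B\ge1$, and put

$$
\Lambda=\{0,\dots,L-1\}^{2D},\qquad I=\Lambda\times\Lambda,\qquad N=|I|=L^{4D},\qquad K=(B+1)N^{4B+2}.
$$

Write $i\in I$ as $(a(i),p(i))$, and split $p(i)=(\xi(i),\zeta(i))$ into two vectors of length $D$. Besides its *column* $a(i)$, we associate with $i$ a *row*, an *origin*, and a *gate* at each time $t=1,\dots,B+1$:

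$$
\begin{aligned}
\rho(i)&=\big(a(i)+p(i),\ \|p(i)\|^2\big),\\
o(i)&=\big(\xi(i),\ \langle a(i),p(i)\rangle\big),\\
g_t(i)&=\big(t,\ \xi(i)+t\zeta(i),\ \|\zeta(i)\|^2\big).
\end{aligned}
$$

The row and the column of $i$ together determine $i$. Let $\mathcal G$ consist of all the gates $g_t(i)$ and one further element $*$.

The matrix variable $X\succeq0$ is the Gram matrix of vectors

$$
\mathbf e_o\ \ (o\in o(I)),\qquad \mathbf u_{g,a}\ \ (g\in\mathcal G,\ a\in\Lambda),\qquad \mathbf w_{g,\rho}\ \ (g\in\mathcal G,\ \rho\in\rho(I)).
$$

For a gate $g$ at time $t$, we use the abbreviation

$$
\hat{\mathbf u}_{g,a}=\sum_{i:\ g_t(i)=g,\ a(i)=a}
\begin{cases}\mathbf e_{o(i)}&\text{if }t=1,\\ \mathbf w_{g_{t-1}(i),\rho(i)}&\text{if }t>1.\end{cases}
$$

The *power block* with input $(z,\sigma)\in\mathbb R^I\times\mathbb R$ is the following system, referred to as (3):

$$
\langle\mathbf e_o,\mathbf e_{o'}\rangle=[o=o']\qquad(o,o'\in o(I)), \tag{3a}
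$$

$$
\sum_{g\in\mathcal G}\langle\mathbf u_{g,a},\mathbf u_{g,a'}\rangle=K[a=a']\qquad(a,a'\in\Lambda), \tag{3b}
$$

$$
\sum_{g\in\mathcal G}\langle\mathbf w_{g,\rho(i)},\mathbf u_{g,a(i)}\rangle=Kz_i\qquad(i\in I), \tag{3c}
$$

$$
\sum_{g\in\mathcal G}\sum_\rho\|\mathbf w_{g,\rho}\|^2=K\sigma, \tag{3d}
$$

$$
\sum_{g\ne*}\sum_a\|\mathbf u_{g,a}-\hat{\mathbf u}_{g,a}\|^2=0. \tag{3e}
$$

These equations are jointly linear in $X$, $z$ and $\sigma$. The outputs of the block are the entries

$$
\lambda_{i,\ell}(X)=\langle\mathbf u_{g_{\ell+1}(i),a(i)},\mathbf e_{o(i)}\rangle,\qquad i\in I,\quad 0\le\ell\le B.
$$

Lemma 3 will show that $\lambda_{i,\ell}(X)=z_i^\ell$ whenever $\sigma=\|z\|^2$.

**Example 1.** Let $L=1$, so that $z$ is a single number. The vectors are $\mathbf e$ and $\mathbf u_t,\mathbf w_t$ for $t\in\{1,\dots,B+1,*\}$, and there are five equations. If $\sigma=z^2$, then (3b)–(3d) give $\sum_t\|\mathbf w_t-z\mathbf u_t\|^2=0$. Equation (3e) gives $\mathbf u_1=\mathbf e$ and $\mathbf u_{t+1}=\mathbf w_t$. Hence $\langle\mathbf u_{\ell+1},\mathbf e\rangle=z^\ell$. Treating $N$ numbers separately in this way would require total order $N(2B+5)$. A larger $L$ allows the numbers to share their vectors.

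### The divisibility test

Let $q\ge2$, $h\ge1$, $0\le d\le h$ and $\nu\ge\max(h,q)$ be integers. The test has inputs $y_1,\dots,y_h$ and $\tau$. It uses $R$ power blocks, whose parameters must satisfy

$$
N\ge h,\qquad B\text{ is even},\qquad Q:=(B/2)^R\ge16\nu^3,\qquad 4\mid Q. \tag{4}
$$

Identify $\{1,\dots,h\}$ with a subset of $I$. Choose a rational $\kappa\in[0,4]$ of bit length $O(\log\nu)$ with $|\kappa-2\pi/q|\le1/(2\nu^4)$. Set

$$
z^{(0)}_i=\kappa y_i/Q\quad(1\le i\le h),\qquad z^{(0)}_i=0\quad\text{otherwise},\qquad \sigma^{(0)}=\kappa^2\tau/Q^2.
$$

Let $\mathsf T_j$ be the Chebyshev polynomial defined by $\mathsf T_j(\cos\theta)=\cos j\theta$. Let $c_\ell$ and $c'_\ell$ be the coefficients of degree $\ell$ in $\mathsf T_{B/2}$ and in its square, respectively. For $r=1,\dots,R$, introduce a power block $X^{(r)}$ with input $(z^{(r-1)},\sigma^{(r-1)})$, and define

$$
z_i^{(r)}=\sum_{\ell=0}^Bc_\ell\,\lambda_{i,\ell}(X^{(r)}),\qquad
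\sigma^{(r)}=\sum_{i\in I}\sum_{\ell=0}^Bc'_\ell\,\lambda_{i,\ell}(X^{(r)}). \tag{5}
$$

These linear expressions are substituted into the next block, so they need no variables of their own. Finally, write $\omega_i=z_i^{(R)}$ and impose

$$
\sum_{i=1}^d\omega_i\ \ge\ d-4/q^2. \tag{6}
$$

Unless stated otherwise, we fix $\varepsilon\in(0,1/4]$ and use the parameters

$$
D=\lceil2/\varepsilon\rceil,\qquad L=\lceil h^{1/(4D)}\rceil,\qquad R=\lceil6(D+1)/\varepsilon\rceil,\qquad B=8\lceil\nu^{3/R}\rceil. \tag{7}
$$

They satisfy (4), and both $D$ and $R$ are constants.

### The relaxation

Let $A$ be the $M\times n$ incidence matrix of $\mathcal S$ over $\mathbb F_2$, and let $d=M-\operatorname{rank}A$. Choose a $d\times M$ matrix $H$ whose rows are a basis of the left kernel of $A$. Choose also an $n\times M$ matrix $W$ with $AWA=A$. Both are obtained from $A$ by Gaussian elimination.

Let $F$ be the integer $0/1$ matrix formed by the rows of $H$ followed by those of $W$. Put $q=2$, $h=d+n$ and $\nu=M+n$, and define

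$$
y_i(Y)=\sum_{S\in\mathcal S}F_{i,S}\frac{1-Y_{\emptyset,S}}2,\qquad
\tau(Y)=\sum_{i=1}^h\sum_{S,S'\in\mathcal S}F_{i,S}F_{i,S'}\frac{1-Y_{\emptyset,S}-Y_{\emptyset,S'}+Y_{S,S'}}4. \tag{8}
$$

The new relaxation, defined for any CNF formula, is

$$
\begin{array}{ll}
\text{find}&Y\succeq0,\ X^{(1)}\succeq0,\ \dots,\ X^{(R)}\succeq0\\
\text{s.t.}&Y\text{ satisfies (1)},\\
&X^{(1)},\dots,X^{(R)}\text{ satisfy the divisibility test with inputs (8)}.
\end{array} \tag{9}
$$

To put it in standard form, regard these matrices and a slack variable for (6) as the diagonal blocks of one positive semidefinite matrix. No constraints on the off-diagonal blocks are needed.

The rows and equations (2) may also be included, for any permutations. The result is at least as strong as the relaxation of [3] on every formula, and still has linear size. We shall not need them.

## 4. Definition of the Parity Instances

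A *parity statement* on a nonempty set $S$ prescribes whether the number of TRUE variables in $S$ is even or odd. In our notation it has the form

$$
x_S=b_S,\qquad b_S\in\{\pm1\}. \tag{10}
$$

Its CNF encoding consists of $2^{|S|-1}$ clauses with scope $S$, each excluding one assignment that violates (10). A *parity instance* is any conjunction of such encodings. A variable may occur in any number of statements.

A *Tseitin instance* has one variable for each edge of a graph, and one statement for each vertex, on the edges incident to that vertex. The symmetric difference of the scopes at a vertex set $U$ is the cut $\delta(U)$. In a connected graph this cut is empty only when $U$ is empty or contains every vertex. Hence $d\le1$ for the instances of Theorem 1.

The following example shows that Theorem 1 does not extend to parity instances, however the permutations are chosen.

**Example 2.** Take the disjoint union of the prisms on $22$ and $42$ vertices. Both are simple, cubic and $3$-edge-connected. Assign values $b_v\in\{\pm1\}$ to the vertices with product $-1$ on each component, and write $b_U=\prod_{v\in U}b_v$. The corresponding parity instance is unsatisfiable, since the product of the statements in either component reads $1=-1$.

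Choose orthonormal vectors $\mathbf v_\emptyset$ and $\mathbf v_{\{e\}}$, one for each edge $e$. If $e,f,g$ are the edges at $v$, in any order, set

$$
\mathbf v_{\{e,f\}}=b_v\mathbf v_{\{g\}},\qquad \mathbf v_{\{e,f,g\}}=b_v\mathbf v_\emptyset.
$$

This is unambiguous because two edges share at most one vertex. On the subsets of a scope, the Gram matrix is the average of the rank-one matrices of the four solutions of that statement. Thus (1) holds.

Now fix any permutations. As there are $64$ vertices, the new sets are cuts $\delta(U)$, where the sets $U$ form a laminar family with sizes in $\{2,4,\dots,64\}$. Each such cut has even size different from $2$, so it is not in $\mathcal P$. Adjoin $\emptyset$ to the laminar family. If distinct members $U,U'$ have the same cut, then $U\Delta U'$ is a union of components. Its size is also a sum or difference of two powers of two, which excludes $22$ and $42$. So $U\Delta U'$ contains every vertex, and $b_U=b_{U'}$.

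We may therefore set $\mathbf v_{\delta(U)}=b_U\mathbf v_\emptyset$. These vectors satisfy (2), so the relaxation (1)–(2) is feasible.

## 5. Proof of Exactness for the Parity Instances

We need four lemmas. The first is the standard local interpretation of (1), and its last assertion is essentially [3, Lemma 1].

**Lemma 1.** *Let $Y$ satisfy (1), and let $S$ be a scope. There is a probability distribution $\mu_S$ on $\{\pm1\}^S$ such that $Y_{T,T'}=\mathbb E_{\mu_S}[x_Tx_{T'}]$ for all $T,T'\subseteq S$. It is supported on the assignments satisfying all the clauses with scope $S$. If $\Phi$ contains the encoding of (10), then $\mathbf v_S=b_S\mathbf v_\emptyset$.*

**Proof:** Define $\mu_S(x)=2^{-|S|}\sum_{T\subseteq S}Y_{\emptyset,T}x_T$. By (1b),

$$
4^{|S|}\mu_S(x)=\Big\|\sum_{T\subseteq S}x_T\mathbf v_T\Big\|^2\ge0.
$$

Orthogonality of the monomials gives $\sum_x\mu_S(x)x_T=Y_{\emptyset,T}$. With (1b) and (1c), this shows that $\mu_S$ is a distribution with the stated moments. A clause equation says that $\mu_S$ vanishes at the assignment excluded by the clause. Finally, if (10) is encoded in $\Phi$, then $\|\mathbf v_S-b_S\mathbf v_\emptyset\|^2=\mathbb E_{\mu_S}[(x_S-b_S)^2]=0$. ∎

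The next lemma explains why the numbers that share a power block do not interfere in its outputs. For $0\le\ell\le B$, a *walk of length $\ell$* is a sequence $(i_0,j_1,i_1,\dots,j_\ell,i_\ell)$ in $I$ such that

$$
g_t(i_{t-1})=g_t(i_t),\qquad a(j_t)=a(i_{t-1}),\qquad \rho(j_t)=\rho(i_t)\qquad(1\le t\le\ell).
$$

It *starts* at $o(i_0)$ and *ends* at $(g_{\ell+1}(i_\ell),a(i_\ell))$.

**Lemma 2.** *For every $i\in I$, the constant sequence $(i,\dots,i)$ is the only walk of length $\ell$ that starts at $o(i)$ and ends at $(g_{\ell+1}(i),a(i))$.*

**Proof:** The constant sequence is such a walk. Consider any such walk and put $i_{\ell+1}=i$. Then $g_t(i_{t-1})=g_t(i_t)$ for $1\le t\le\ell+1$.

The last components of these equalities give $\|\zeta(i_t)\|=\|\zeta(i)\|$ for all $t$. Put $\gamma_t=\xi(i_t)+t\zeta(i_t)$. The middle components give $\gamma_{t+1}-\gamma_t=\zeta(i_t)$ for $0\le t\le\ell$. Since $o(i_0)=o(i)$, we have $\gamma_0=\xi(i)$, while $\gamma_{\ell+1}=\xi(i)+(\ell+1)\zeta(i)$. Hence $\sum_{t=0}^\ell\zeta(i_t)=(\ell+1)\zeta(i)$, and

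$$
\sum_{t=0}^\ell\|\zeta(i_t)-\zeta(i)\|^2=2(\ell+1)\|\zeta(i)\|^2-2\Big\langle\sum_{t=0}^\ell\zeta(i_t),\zeta(i)\Big\rangle=0.
$$

So $\zeta(i_t)=\zeta(i)$ for all $t$. Then $\gamma_t=\xi(i)+t\zeta(i)$, which gives $\xi(i_t)=\xi(i)$. Thus every $p(i_t)$ equals $p:=p(i)$.

Next let $\delta_t=a(i_t)-a(i_{t-1})$ for $1\le t\le\ell$. From $a(j_t)=a(i_{t-1})$ and $\rho(j_t)=\rho(i_t)$ we obtain

$$
p(j_t)=p+\delta_t,\qquad \|p+\delta_t\|^2=\|p\|^2.
$$

Therefore $\|\delta_t\|^2=-2\langle p,\delta_t\rangle$, and summation gives

$$
\sum_{t=1}^\ell\|\delta_t\|^2=2\langle p,a(i_0)\rangle-2\langle p,a(i_\ell)\rangle.
$$

The right-hand side is zero, because $o(i_0)=o(i)$ and $a(i_\ell)=a(i)$. Hence every $\delta_t$ vanishes, and all the $i_t$ and $j_t$ equal $i$. ∎

**Lemma 3.** *Let $z\in[-1,1]^I$ and $\sigma=\|z\|^2$. Then (3) has a solution $X\succeq0$, and every such solution satisfies*

$$
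\lambda_{i,\ell}(X)=z_i^\ell\qquad(i\in I,\ 0\le\ell\le B).
$$

*For fixed $D$, the block has $O(N)$ equations and order $O(B^{D+1}N^{3/4+1/D})$.*

**Proof:** Let $X\succeq0$ be a solution. Two indices with the same row and the same column are equal. Expanding the squares and using (3b)–(3d) therefore gives

$$
\sum_{g,\rho}\Big\|\mathbf w_{g,\rho}-\sum_{j:\,\rho(j)=\rho}z_j\mathbf u_{g,a(j)}\Big\|^2
=K\sigma-2K\|z\|^2+K\|z\|^2=0. \tag{11}
$$

Together with (3e), this yields

$$
\mathbf w_{g,\rho}=\sum_{j:\,\rho(j)=\rho}z_j\mathbf u_{g,a(j)}\quad(g\in\mathcal G),\qquad
\mathbf u_{g,a}=\hat{\mathbf u}_{g,a}\quad(g\ne*). \tag{12}
$$

We claim that (12) implies, for every gate $g$ at time $\ell+1$,

$$
\mathbf u_{g,a}=\sum z_{j_1}\cdots z_{j_\ell}\,\mathbf e_{o(i_0)}, \tag{13}
$$

where the sum runs over the walks of length $\ell$ ending at $(g,a)$. For $\ell=0$ this is the definition of $\hat{\mathbf u}_{g,a}$. For $\ell\ge1$, (12) gives

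$$
\mathbf u_{g,a}=\sum_{i_\ell:\ g_{\ell+1}(i_\ell)=g,\ a(i_\ell)=a}\ \ \sum_{j_\ell:\ \rho(j_\ell)=\rho(i_\ell)}z_{j_\ell}\,\mathbf u_{g_\ell(i_\ell),a(j_\ell)}.
$$

The walks of length $\ell-1$ ending at $(g_\ell(i_\ell),a(j_\ell))$ are exactly those that can be continued by $j_\ell,i_\ell$. So (13) follows by induction. Now take $(g,a)=(g_{\ell+1}(i),a(i))$ and form the inner product of (13) with $\mathbf e_{o(i)}$. By (3a) and Lemma 2, the result is $z_i^\ell$.

To prove that a solution exists, choose orthonormal vectors $\mathbf e_o$. Define the vectors at all $g\ne*$ by (12), in order of increasing time. Then (3a), (3e) and (13) hold. There are at most $N^{2\ell+1}$ walks of length $\ell$. Each has one end and contributes a vector of norm at most $1$ to (13). Consequently

$$
\sum_{g\ne*}\sum_a\|\mathbf u_{g,a}\|^2\le\sum_{\ell=0}^BN^{4\ell+2}\le K.
$$

The matrix $U$ with entries $U_{a,a'}=\sum_{g\ne*}\langle\mathbf u_{g,a},\mathbf u_{g,a'}\rangle$ is thus positive semidefinite with trace at most $K$. Hence $K\,\mathrm{Id}-U\succeq0$. Choose vectors $\mathbf u_{*,a}$ with this Gram matrix, and define $\mathbf w_{*,\rho}$ by (12). Then (3b) holds. Substituting (12) into the left-hand sides of (3c) and (3d), and using (3b), gives $Kz_i$ and $K\|z\|^2$, as required.

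It remains to count. We have $|\Lambda|=L^{2D}$ and

$$
|o(I)|\le2DL^{D+2},\qquad |\rho(I)|\le2DL^2(2L)^{2D},\qquad |\mathcal G|\le1+(B+1)DL^2\big((B+2)L\big)^D.
$$

The order is therefore

$$
|o(I)|+|\mathcal G|\big(|\Lambda|+|\rho(I)|\big)=O(B^{D+1}L^{3D+4})=O(B^{D+1}N^{3/4+1/D}).
$$

There are at most $|o(I)|^2+|\Lambda|^2+N+2$ equations. This is $O(N)$ because $2D+4\le4D$. ∎

**Lemma 4.** *Assume (4). Let $y_1,\dots,y_h\in\{0,1,\dots,\nu\}$ and $\tau=\sum_iy_i^2$.*

*(a) The $R$ power blocks have a common solution, and every such solution satisfies $|\omega_i-\cos(2\pi y_i/q)|\le\nu^{-3}$ for $1\le i\le h$.*

*(b) The divisibility test, including (6), is feasible if and only if $q$ divides each of $y_1,\dots,y_d$.*

*(c) With the parameters (7) and $\varepsilon$ fixed, the test has $O(h)$ constraints and total order $O(\nu^\varepsilon h^{3/4})$. It can be written down in time polynomial in $\nu$.*

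**Proof:** We have $0\le z_i^{(0)}\le4\nu/Q\le1$ and $\sigma^{(0)}=\|z^{(0)}\|^2$. Suppose that $z^{(r-1)}\in[-1,1]^I$ and $\sigma^{(r-1)}=\|z^{(r-1)}\|^2$. By Lemma 3 and (5), block $r$ is feasible, and all its solutions give

$$
z_i^{(r)}=\mathsf T_{B/2}(z_i^{(r-1)})\in[-1,1],\qquad \sigma^{(r)}=\|z^{(r)}\|^2.
$$

By induction, the blocks have a common solution. Since $\mathsf T_j\circ\mathsf T_{j'}=\mathsf T_{jj'}$ and $4\mid Q$, every solution satisfies

$$
\omega_i=\mathsf T_Q(z_i^{(0)})=\cos\big(Q\arcsin z_i^{(0)}\big).
$$

For $0\le z\le1$ we have $0\le\arcsin z-z\le z^3$. Indeed, the Taylor series of the difference starts in degree three, and its coefficients are nonnegative with sum $\pi/2-1$. Thus, for $i\le h$,

$$
\Big|Q\arcsin z_i^{(0)}-\frac{2\pi y_i}q\Big|\le\frac{64\nu^3}{Q^2}+\nu\Big|\kappa-\frac{2\pi}q\Big|\le\frac1{4\nu^3}+\frac1{2\nu^3}.
$$

As the cosine is $1$-Lipschitz, (a) follows.

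By (a), the left-hand side of (6) differs from $\sum_{i\le d}\cos(2\pi y_i/q)$ by at most $d\nu^{-3}\le q^{-2}$. If $q$ divides $y_1,\dots,y_d$, it is therefore at least $d-1/q^2$. If $q\nmid y_i$ for some $i\le d$, then

$$
1-\cos(2\pi y_i/q)\ge2\sin^2(\pi/q)\ge8/q^2,
$$

and the left-hand side of (6) is at most $d-7/q^2$. This proves (b).

For (c), the parameters (7) give

$$
N\le2^{4D}h,\qquad N^{1/D}=O(\nu^{\varepsilon/2}),\qquad B^{D+1}=O(\nu^{\varepsilon/2}).
$$

Since $R$ is constant, the size bounds follow from Lemma 3. The numbers $K,Q,\kappa,c_\ell,c'_\ell$ have $O(B\log\nu)$ bits. They and all the index sets can be computed in polynomial time. ∎

We can now prove the main result.

**Theorem 2.** *Fix $k$ and $\varepsilon\in(0,1/4]$. Let $\Phi$ have $m$ clauses of length at most $k$. For every choice of $H$ and $W$, the relaxation (9) has the following properties.*

*(a) It has order $O(m)$ and $O(m)$ linear constraints, and can be constructed in polynomial time. The blocks added to (1) have total order $O(m^{3/4+\varepsilon})$.*

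*(b) The constraints other than the clause equations do not depend on the signs. For every $x\in\{\pm1\}^n$, they have a solution with $Y=Y(x)$. In particular, (9) is feasible whenever $\Phi$ is satisfiable.*

*(c) If $\Phi$ is a parity instance, then $\Phi$ is unsatisfiable if and only if (9) is infeasible. Moreover, every feasible solution gives a model of $\Phi$, namely*

$$
x_j=\operatorname{sign}\omega_{d+j},\qquad j=1,\dots,n.
$$

**Proof:** Since $h\le\nu\le(k+1)m$, part (a) follows from Lemma 4(c).

For the other parts, consider any $Y$ such that

$$
Y_{\emptyset,S}=b_S,\qquad Y_{S,S'}=b_Sb_{S'}\qquad(S,S'\in\mathcal S) \tag{14}
$$

for some $b\in\{\pm1\}^{\mathcal S}$. Put $\beta_S=(1-b_S)/2$. By (8), $y(Y)=F\beta$ over the integers, and $\tau(Y)=\|y(Y)\|^2$. Each $y_i(Y)$ lies in $\{0,\dots,M\}$. By Lemma 4(b), the divisibility test is feasible exactly when $H\beta=0$ over $\mathbb F_2$. This is equivalent to the solvability of $A\alpha=\beta$ over $\mathbb F_2$. With $x_j=(-1)^{\alpha_j}$, that system says that $x_S=b_S$ for all $S\in\mathcal S$.

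For any assignment $x$, the matrix $Y(x)$ satisfies (1b), (1c) and (14), with $b_S=x_S$. So the test is feasible for $Y(x)$. If $x$ is a model, then (1a) holds as well. The test is built from $\mathcal S$, $H$ and $W$ alone, and (b) follows.

Finally, let $\Phi$ be a parity instance, and take any feasible solution of (9). By Lemma 1, each statement gives $\mathbf v_S=b_S\mathbf v_\emptyset$. As $\mathbf v_\emptyset$ is a unit vector, no scope carries two opposite statements, and (14) holds with the right-hand sides of $\Phi$. The test is feasible, so $\beta=A\alpha$ for some $\alpha$, and $\Phi$ is satisfiable. Together with (b), this proves exactness.

Furthermore, $AW\beta=AWA\alpha=\beta$, so $x_j=(-1)^{(W\beta)_j}$ is a model. By Lemma 4(a), $|\omega_{d+j}-x_j|\le\nu^{-3}<1$. Hence $\omega_{d+j}$ has sign $x_j$. ∎

If a model is not required, the size of the extension is governed by the number of dependencies. This improves on Theorem 1 for the Tseitin instances themselves.

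**Corollary 1.** *Fix $k$ and $\varepsilon\in(0,1/4]$. The relaxation (1) can be made exact for all parity instances with scopes $\mathcal S$ by a sign-independent extension with either*

- *$O(d)$ additional constraints and $O(m^\varepsilon d^{3/4})$ additional rows, or*
- *$O(d\log m)$ additional constraints and rows.*

*For Tseitin instances on connected graphs, these bounds hold with $d=1$.*

**Proof:** If $d=0$, then $A\alpha=\beta$ is always solvable, and Lemma 1 shows that (1) is already exact. Otherwise omit $W$ from $F$, so that $h=d$. The proof of exactness is unchanged, and Lemma 4(c) gives the first bound.

For the second, use a separate test for each row of $H$, with $\tau$ equal to the corresponding summand in (8). Take $D=2$, $L=1$, $B=4$ and $R=\lceil\log_2(16\nu^3)\rceil$. These parameters satisfy (4), and each block has constant size. ∎

Apart from the cases satisfied by a constant assignment, the tractable cases of Schaefer's dichotomy [23] are expressed by 2-CNF, Horn, dual Horn and parity formulas. Exactness of small convex relaxations for the first three is known; see [11] for 2-CNF. We include the short arguments to show that (9) covers all four.

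**Corollary 2.** *For fixed $k$, the linear-size relaxation (9) is exact for 2-CNF formulas, Horn formulas, dual Horn formulas and parity instances.*

**Proof:** By Theorem 2, it suffices to show that feasibility of (1) implies satisfiability in the first three cases.

For a Horn formula, make $x_i$ TRUE exactly when $Y_{\emptyset,\{i\}}=1$. Suppose that all the negated variables of a clause have been made TRUE. They are then TRUE with probability one under the distribution of Lemma 1. So the clause has a positive literal, necessarily unique, that is TRUE with probability one. Our assignment therefore satisfies the clause. The dual Horn case is symmetric.

For a 2-CNF formula, associate the vector $\mathbf v_l=\pm\mathbf v_{\{i\}}$ with the literal $l=\pm x_i$. If a clause expresses the implication $l\to l'$, then Lemma 1 gives

$$
\|\mathbf v_{l'}-\mathbf v_l\|^2=2\langle\mathbf v_\emptyset,\mathbf v_{l'}-\mathbf v_l\rangle.
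$$

Summing along a closed chain of implications shows that all its vectors are equal. An unsatisfiable 2-CNF formula has such a chain through a literal and its negation [5]. This is impossible for unit vectors. ∎

An infeasible SDP problem can be so close to feasible that exponentially many digits are needed to detect the difference. This does not happen for (9) on parity instances, because the number of blocks is bounded.

**Proposition 1.** *For fixed $k$ and $\varepsilon$, there is a polynomial $P$ with the following property. If $\Phi$ is an unsatisfiable parity instance, then no positive semidefinite matrices satisfy all the linear constraints of (9) to within $2^{-P(m)}$.*

**Proof:** Suppose that all the constraints hold to within $\eta<1/2$. We write $C$ for bounds of the form $2^{\mathrm{poly}(m)}$ that do not depend on $\eta$ and may change from line to line.

The left-hand sides of the clause equations for (10) have average $Y_{\emptyset,\emptyset}-b_SY_{\emptyset,S}$. This quantity is therefore at most $\eta$ in absolute value. Together with (1c), this excludes opposite statements on one scope and gives $\|\mathbf v_S-b_S\mathbf v_\emptyset\|^2\le4\eta$. So the input of the first block is within $C\sqrt\eta$ of the exact input determined by (14).

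Suppose that the input of a block is within $\theta\in[\eta,1]$ of its exact value $(z,\|z\|^2)$. Then (3), written for the exact input, holds to within $C\theta$. Equations (3a), (3b) and (3d) bound the norms of all its vectors by $C$. The sum in (11) is at most $C\theta$, so both parts of (12) hold to within $C\sqrt\theta$.

Each step of the induction for (13) multiplies the error by at most $N^2$ and adds at most $C\sqrt\theta$. Since $N^{2B}\le C$, equation (13) holds to within $C\sqrt\theta$. By (3a), Lemma 2 and (5), the next input is within $C\sqrt\theta$ of its exact value.

As $R$ is constant, taking $\eta=2^{-P(m)}$ for a sufficiently large polynomial $P$ keeps all these errors below $1$. It also makes the final error in $\sum_{i\le d}\omega_i$ at most $C\eta^{2^{-R-1}}<1/4$. By the proof of Lemma 4, the exact value of this sum is at most $d-7/4$. Hence (6) is violated by more than $1/2$, a contradiction. ∎

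We finish with arbitrary moduli. Consider a system $A\alpha\equiv r\pmod q$, where $A$ is now an integer matrix with entries in $\{0,\dots,q-1\}$ and no zero row, and $0\le r_j<q$. Represent each unknown by its own group of Boolean variables, through a fixed surjection onto $\mathbb Z_q$. The scope of a congruence is the union of the groups of its unknowns. Encode the congruence by clauses with that scope, one for each violating assignment.

**Theorem 3.** *Fix $q\ge2$, $k$ and $\varepsilon\in(0,1/4]$. Suppose that this encoding has $m$ clauses of length at most $k$. Then (1) has an extension with $O(m)$ additional constraints and $O(m^{3/4+\varepsilon})$ additional rows that is feasible if and only if the system is solvable. The extension can be constructed in polynomial time, is independent of $r$, and is valid for every truth assignment.*

**Proof:** Let $A$ have $d$ rows. Each left-hand side is nonconstant, so each congruence contributes a clause. Hence $d\le m$, and the scopes do not depend on $r$.

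Compute the Smith normal form $UAV$, with $U$ and $V$ unimodular. Denote its diagonal entries by $t_1,\dots,t_d$, padding with zeros if necessary. The system is solvable exactly when $\gcd(t_i,q)$ divides $(Ur)_i$ for all $i$. Let row $i$ of $H$ be $q/\gcd(t_i,q)$ times row $i$ of $U$, with entries reduced to $\{0,\dots,q-1\}$. Then, for every $r$, the system is solvable exactly when $Hr\equiv0\pmod q$.

Let $f_j(x)\in\{0,\dots,q-1\}$ be the residue of the $j$th left-hand side. Expand it on its scope as $\sum_T\hat f_j(T)x_T$, and put $\mathbf f_j=\sum_T\hat f_j(T)\mathbf v_T$. Add to (1) the divisibility test with $h=d$, $\nu=q^2d$ and inputs

$$
y_i=\sum_jH_{i,j}\langle\mathbf f_j,\mathbf v_\emptyset\rangle,\qquad
\tau=\sum_i\Big\|\sum_jH_{i,j}\mathbf f_j\Big\|^2.
$$

These inputs are linear in $Y$ and independent of $r$. Lemma 4(c) gives the bounds on size and time.

For $Y=Y(x)$ we have $y=Hf(x)$ and $\tau=\|y\|^2$. The system with right-hand side $f(x)$ is solvable, so the test is feasible by Lemma 4(b). This proves validity, and hence feasibility when the given system is solvable.

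Conversely, if $Y$ satisfies (1), then Lemma 1 gives

$$
\|\mathbf f_j-r_j\mathbf v_\emptyset\|^2=\mathbb E[(f_j-r_j)^2]=0.
$$

Thus $y=Hr$ and $\tau=\|y\|^2$. By Lemma 4(b), feasibility of the test implies $Hr\equiv0\pmod q$, and the system is solvable. ∎

## 6. Concluding Remarks and Open Questions

Theorem 2 concerns what a small convex relaxation can express. Its construction applies Gaussian elimination to the scopes, so it does not give a faster algorithm for parity systems. The constraints are dense, the implied constants are large, and the coefficients are bounded polynomially in bit length but not in magnitude. We do not know whether linear size can be achieved with polynomially bounded coefficients and an inverse-polynomial tolerance in Proposition 1.

The rows of the power blocks, unlike those in [3], are not indexed by monomials. It remains open whether a sign-independent partial lifting with $O(m)$ monomials can be exact for all parity instances of bounded clause length. It is also open whether a linear programming relaxation of size $O(m)$ can do the same.
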